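# A sharp noise threshold for the consistency of augmentation graph Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral contrastive learning represents data by the leading eigenvectors of a graph whose vertices are noisy views of natural samples. Li and Neuman compared these eigenvectors with eigenfunctions on the data manifold, assuming that the noise is polynomially smaller than the bandwidth of the edge weights. We determine exactly how much noise their Laplacian tolerates, in every ambient dimension. For $n$ views of an $m$-dimensional manifold in a fixed ambient space, and bandwidth $h=(\log n/n)^{1/(m+4)}$, the critical standard deviation is $\sqrt{2/(m+4)}\,h$. Below it, eigenvalues and eigenvectors converge at rate $h^2$, the square of the rate stated earlier. In the critical window, the limiting spectrum is the manifold spectrum together with a Poisson process. Above it, each leading nonconstant eigenvector collapses onto one vertex. The degree-normalized Laplacian has no such threshold and remains consistent under noise of order one.

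## 1 Introduction

Contrastive methods learn from unlabeled data by producing several perturbed views of each sample and asking an encoder to treat them alike. The strength of the perturbation is one of the main choices left to the user. HaoChen et al. (2021) made this choice accessible to analysis through the *augmentation graph*, in which two views are strongly linked when they are likely to share a parent. The minimizers of their loss are spectral embeddings of this graph.

Li and Neuman (2026) studied the graph for Gaussian views of data on an $m$-dimensional manifold. Their main theorem states that the eigenvectors of its unnormalized Laplacian approach eigenfunctions of a weighted Laplace–Beltrami operator, at best at rate $(\log n/n)^{1/(m+4)}$. Three issues remain.

First, the noise must be polynomially smaller than the bandwidth of the weights. Their simulation shows a failure when the two are equal, and the range in between is left open. Second, the views must stay in a thin tube around the manifold, which is restrictive in high ambient dimension. Finally, the scaling and the limit operator in their statements need a correction (Remark 1). We therefore prove our results without using theirs.

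The general theory of graph Laplacians does not settle these issues. For noiseless samples, Calder and García Trillos (2022) obtained the rate $(\log n/n)^{1/(m+4)}$. García Trillos, Li and Venkatraman (2025) improved it to $n^{-2/(m+4)}$ up to logarithms, which Divol (2026) removed. For noisy samples, the closest result we know is that of Ageev and Aizenbud (2026), who build on García Trillos, Sanz-Alonso and Yang (2019). For a kernel graph of bandwidth $h$ and arbitrary displacements of size $s\ll h$, they bound the change of the eigenvalues by $O(s/h)$ and that of the eigenspaces by $O(\sqrt{s/h})$. To keep the eigenvector rate $h$, they need $s=O(h^3)$ or a prior denoising step.

Our contributions fall under two headings.

**Consistency under strong augmentation.** We show that the inverse of the augmentation graph Laplacian is the sum of two terms. One converges to the Green operator of the manifold. The other is the diagonal matrix of inverse degrees. This gives the rate $(\log n/n)^{2/(m+4)}$ under noise *proportional* to the bandwidth, where pointwise consistency is false. For the normalized Laplacian, the noise may be much larger than the bandwidth.

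**The noise threshold.** We give an explicit necessary and sufficient condition for convergence of the spectrum, with no restriction on the growth of the ambient dimension. In fixed dimension, we also identify the limit at and above the threshold.

Several ideas come from earlier work. Noise is known to act on a Gaussian kernel through multiplicative factors (El Karoui, 2010; Landa, Coifman and Kluger, 2021). At fixed bandwidth, von Luxburg, Belkin and Bousquet (2008) found that unnormalized eigenvectors are unreliable above the smallest degree. Inverse degrees also govern commute times (von Luxburg, Radl and Hein, 2014), and low-degree sites cause localization in lattice conductance models (Flegel, 2018). We use the two-step structure of data augmentation chains (Liu, Wong and Kong, 1994) and a comparison with the heat kernel (Belkin and Niyogi, 2006; Cheng and Wu, 2022).

### 1.1 Outline

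Section 2 describes the graph and our conventions. Section 3 fixes the settings, and Section 4 states the results. Sections 5 and 6 treat pointwise and spectral consistency. Section 7 proves the threshold theorems. The appendices contain the supporting estimates.

## 2 Preliminary

### 2.1 Augmented data and their graph Laplacian

Let $\mathcal M\subset\mathbb R^{d_0}$ be a smooth, closed, connected manifold of dimension $1\le m<d_0$, with volume form $dV$ and reach $R$. We view $\mathbb R^{d_0}$ as a subspace of $\mathbb R^d$, where $d\ge d_0$ may depend on the sample size, and put $k=d-m$.

The natural data $x_1,\dots,x_N$ are i.i.d. with law $\mu=\rho\,dV$, where $\rho\in C^2(\mathcal M)$ is positive. Each has a prescribed number of views, between $1$ and $C_0$. The views are
$$\bar x_i=x_{\iota(i)}+\sigma\xi_i,\qquad i=1,\dots,n,$$
where $\iota(i)$ is the index of the parent, $0<\sigma\le1$, and the $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^d$. Let $\vartheta_n=n^{-1}\sum_i\delta_{\bar x_i}$.

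For a bandwidth $h>0$, the edge weight of Li and Neuman is
$$\omega(y,y')=\int e^{-\frac{|y-x|^2+|y'-x|^2}{2h^2}}d\mu(x)=e^{-\frac{|y-y'|^2}{4h^2}}\int e^{-\frac{|x-(y+y')/2|^2}{h^2}}d\mu(x).\tag{2.1}$$
In their notation, $h=\varepsilon_{\rm w}$ and $\sigma=\varepsilon_{\rm p}$. We call $\kappa=\sigma/h$ the *noise ratio*, and rescale the weight to $\Omega=(1+\kappa^2)^k(2\pi h^2)^{-m}\omega$. The Laplacian and the degree are
$$\mathcal Lu(y)=\frac1{h^2}\int\Omega(y,y')\big(u(y)-u(y')\big)d\vartheta_n(y'),\qquad \mathsf d(y)=\frac1{h^2}\int\Omega(y,y')\,d\vartheta_n(y').\tag{2.2}$$
Let $\mathsf D$ be multiplication by $\mathsf d$, and let $\mathsf d_{\min}$ be the smallest degree.

Li and Neuman use a different scalar factor, which does not affect eigenvectors. They also delete edges longer than a radius $\varepsilon\gg h$, a modification covered by Proposition 8.

**Remark 1.** Li and Neuman take $h=\varepsilon^\tau$ with $\tau>2$, take $\sigma$ of order $\varepsilon^{\tau+1}$, and divide the sum over neighbors by $nh^m\varepsilon^{m+2}$. By (2.1),
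$$\omega(y,y')\le Ch^me^{-|y-y'|^2/4h^2},$$
so $\omega(y,y')|f(y)-f(y')|\le Ch^{m+1}$ for a Lipschitz function $f$. In their regime each vertex has $O(n\varepsilon^m)$ neighbors with high probability. Their operator applied to $f$ is thus $O(\varepsilon^{\tau-2})$ and tends to zero, contrary to their pointwise theorem. The cause is a lemma that bounds the Hessian of the weight by $O(h^m)$, whereas its order is $h^{m-2}$. The effective bandwidth is $h$, the appropriate scaling is (2.2), and the limit is (3.2) below.

### 2.2 Basic assumptions and conventions

**Constants and notation.** Throughout, $n$ is large and $h\le(\log n)^{-2}$. Constants $C,c>0$ depend only on $\mathcal M,\rho,C_0$, and on the bound $\kappa_0$ for $\kappa$ when one is assumed. Subscripts mark further dependence. Constants do not depend on $d$ unless $d$ is declared fixed.

We write $G_r(x,z)=r^{-m}e^{-c|x-z|^2/r^2}$, where $c$ may decrease from line to line. If $A\ge0$ is self-adjoint and its kernel consists of the constants, $A^+$ is its inverse on their orthogonal complement, extended by zero. The projection onto mean-zero vectors in $L^2(\vartheta_n)$ is $\Pi$.

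**Near and far points.** Let $Q_y$ be a point of $\mathcal M$ closest to $y$. We call $y$ *near* if $y=p+\nu+\zeta$, where $p\in\mathcal M$, $\nu\in\mathbb R^{d_0}$ is normal to $\mathcal M$ at $p$, $|\nu|\le R/2$, and $\zeta\perp\mathbb R^{d_0}$ is arbitrary. In that case $Q_y=p$. All other points are *far*.

For $x\in\mathcal M$, set
$$w(y)=(1+\kappa^2)^{k/2}e^{-\frac{|y-Q_y|^2}{2h^2}},\qquad K_r(x,y)=(2\pi r^2)^{-m/2}e^{-\frac{|y-x|^2-|y-Q_y|^2}{2r^2}}.$$
The kernel $K_r$ does not depend on $\zeta$, and
$$\Omega(y,y')=w(y)w(y')\int K_h(x,y)K_h(x,y')\,d\mu(x).\tag{2.3}$$

**The heat kernel.** Let $\Delta=\operatorname{div}\nabla$, and let $H_t$ be the kernel of $e^{t\Delta}$. For $0<t\le1$,
$$H_t(x,z)\ge ct^{-m/2}e^{-C|x-z|^2/t},\qquad \big|H_t(x,z)-(4\pi t)^{-m/2}e^{-|x-z|^2/4t}\big|\le Ct\,G_{\sqrt t}(x,z).\tag{2.4}$$
These follow from the two-sided Gaussian bounds (Li and Yau, 1986) and the short-time expansion (Rosenberg, 1997, Chapter 3), since the squared geodesic distance is $|x-z|^2+O(|x-z|^4)$.

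## 3 Setup

### 3.1 Setting for pointwise and spectral consistency

The factor $w$ of a view is distributed almost like
$$W=(1+\kappa^2)^{k/2}e^{-\kappa^2\chi_k^2/2},\qquad \mathbb EW=1,$$
where $\chi_k^2$ is a chi-square variable with $k$ degrees of freedom. For any truncation level $\Lambda\ge1$, put
$$\eta=h^2+\sqrt{\frac{\Lambda\log n}{nh^m}}+\mathbb E[W;W>\Lambda],\qquad \mathsf p_n=Cn^{-2}+Cn\,\mathbb P(W>\Lambda).\tag{3.1}$$
If $d$ is fixed and $\kappa$ is bounded, the choice $\Lambda=(1+\kappa^2)^{k/2}$ gives $\eta\asymp h^2+\sqrt{\log n/(nh^m)}$ and $\mathsf p_n=Cn^{-2}$.

The limit operator is
$$\Delta_{\rm aug}f=-\rho^{-1}\operatorname{div}(\rho^3\nabla f)\quad\text{on }L^2(\mu).\tag{3.2}$$
Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$, and its eigenfunctions are $C^2$ by Schauder theory. The eigenvalues of $\mathcal L$ are $0=\hat\lambda_1<\hat\lambda_2\le\cdots$, with eigenvectors $\hat f_l$ orthonormal in $L^2(\vartheta_n)$.

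**Setting I.** We have $\kappa\le\kappa_0$ for an arbitrary fixed $\kappa_0$, and $\eta$ is below a sufficiently small constant.

### 3.2 Setting for the noise threshold

Define $z_n$ by $\mathbb P(\chi_k^2>z_n)=1/n$, and let
$$\Theta_n=h^{-2}(1+\kappa^2)^{k/2}e^{-\kappa^2z_n/2}.\tag{3.3}$$
Thus $\mathbb P(W\le h^2\Theta_n)=1/n$, and $\Theta_n$ predicts the smallest degree.

**Setting II.** The parameters $h,\sigma,d$ depend on $n\to\infty$, with $\kappa\le\kappa_0$ and $nh^m/\log n\to\infty$.

### 3.3 Setting for the normalized Laplacian

Let $\mathcal L_{\rm nor}=h^{-2}\mathsf D^{-1}\mathcal L$, which is self-adjoint on $L^2(h^2\mathsf d\,\vartheta_n)$. For $p\in\mathcal M$, put $q(p)=\int K_\sigma(x,p)\,d\mu(x)$, and define
$$\Delta_{\rm nor}f=-(\rho q^2)^{-1}\operatorname{div}(\rho q^2\nabla f)\quad\text{on }L^2(q^2\mu).$$
The eigenpairs of these two operators carry the superscript "nor".

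**Setting III.** The noise level $\sigma\in(0,1]$ is arbitrary, and $\eta$ is below a sufficiently small constant.

## 4 Main results

**A pointwise result.** At each vertex, the Laplacian acts as $\Delta_{\rm aug}$ times a random factor.

**Theorem 2.** *Assume Setting I and let $f\in C^3(\mathcal M)$. With probability at least $1-\mathsf p_n$, every view $\bar x$ satisfies*
$$\big|\mathcal L(f\circ Q)(\bar x)-w(\bar x)\Delta_{\rm aug}f(Q_{\bar x})\big|\le C_f\,w(\bar x)\big(\eta/h+\sigma\sqrt{\log n}\big).$$

For fixed $d$ and fixed $\kappa>0$, the factor $w(\bar x)$ has a nondegenerate limit law. Spectral consistency in this regime therefore cannot be deduced from pointwise consistency.

**A spectral consistency result.** The next theorem separates the contribution of the manifold from that of the noise.

**Theorem 3.** *Assume Setting I. With probability at least $1-\mathsf p_n$, the following hold.*

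*(i) There is an operator $Z:L^2(\mu)\to L^2(\vartheta_n)$ with*
$$\|\mathcal L^+-\Pi\mathsf D^{-1}\Pi-ZZ^*\|\le C\eta,\qquad\|Z^*Z-\Delta_{\rm aug}^+\|\le C\eta.$$
*Every unit eigenfunction $f$ with eigenvalue $\lambda_l>0$ satisfies $\|\sqrt{\lambda_l}Zf-f\circ Q\|_\infty\le C_l\eta$.*

*(ii) For all $2\le l\le n$,*
$$-C\eta\le\hat\lambda_l^{-1}-\lambda_l^{-1}\le\mathsf d_{\min}^{-1}+C\eta.$$

*(iii) Let $l\ge2$, and suppose $\eta+\mathsf d_{\min}^{-1}\le c_l$. Then some unit eigenfunction $f_l$ with eigenvalue $\lambda_l$ satisfies*
$$|\hat\lambda_l-\lambda_l|+\|\hat f_l-f_l\circ Q\|_{L^2(\vartheta_n)}\le C_l\big(\eta+\|1/\mathsf d\|_{L^2(\vartheta_n)}\big).\tag{4.1}$$

**Corollary 4.** *Fix $d$, $l\ge2$ and $\kappa_1<\sqrt{2/(m+4)}$. Let $h=(\log n/n)^{1/(m+4)}$ and $\sigma\le\kappa_1h$. With probability tending to one, the left side of (4.1) is at most $C_{l,\kappa_1}(\log n/n)^{2/(m+4)}$.*

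Up to the logarithm, this is the rate of García Trillos, Li and Venkatraman (2025) and Divol (2026) for noiseless data. We do not claim that the rate is minimax; see Chaubet and Divol (2025). The constant $\sqrt{2/(m+4)}$, however, cannot be increased.

**A sharp threshold.** We call $\mathcal L$ *spectrally consistent* if, for every $l\ge2$ and a suitable choice of $f_l$, the left side of (4.1) tends to zero in probability.

**Theorem 5.** *Assume Setting II and $nh^{m+2}/\log n\to\infty$, with $d$ arbitrary. The following are equivalent:*

*(a) $\Theta_n\to\infty$;*

*(b) $\mathcal L$ is spectrally consistent;*

*(c) $\hat\lambda_l\to\lambda_l$ in probability for every $l$.*

The criterion is easy to evaluate when $h=n^{-\gamma+o(1)}$ with $0<\gamma<1/(m+2)$.

- If $d=o(\log n)$, then $z_n\sim2\log n$, and $\log\Theta_n=(2\gamma-\kappa^2+o(1))\log n$. The threshold is
$$\sigma^2=2\gamma h^2.$$
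- If $d/\log n\to\infty$, then $z_n-k\sim2\sqrt{k\log n}$. For $\kappa^2=\beta\sqrt{\log n/d}$, this gives $\log\Theta_n=(2\gamma-\beta-\beta^2/4+o(1))\log n$. The threshold is
$$\sigma^2=2\big(\sqrt{1+2\gamma}-1\big)h^2\sqrt{\log n/d}.$$

In the second case, admissible noise vectors have length of order $h(d\log n)^{1/4}$, which can far exceed the diameter of $\mathcal M$. In both cases the choice $\sigma=h$ lies above the threshold, in line with the simulation of Li and Neuman.

In fixed dimension, we can describe all three regimes down to the connectivity scale.

**Theorem 6.** *Assume Setting II, with $d$ fixed and $\kappa^{-2}\to\alpha\in(0,\infty)$. Let $Y_1<Y_2<\cdots$ be a Poisson process on $(0,\infty)$ whose mean number of points in $(0,s]$ is $s^\alpha\int\rho^{1-2\alpha}dV$. Let $\bar x_{(l)}$ be the view with the $l$th smallest degree.*

*(a) If $\Theta_n\to\infty$, then $\mathcal L$ is spectrally consistent.*

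*(b) If $\Theta_n\to\Theta\in(0,\infty)$, then $(\hat\lambda_l)_{l\ge1}$ converges in finite-dimensional distributions to the increasing rearrangement, with multiplicities, of $\{\lambda_l\}_{l\ge1}\cup\{\Theta Y_l\}_{l\ge1}$.*

*(c) If $\Theta_n\to0$, then $(\hat\lambda_{l+1}/\Theta_n)_{l\ge1}$ converges in the same sense to $(Y_l)_{l\ge1}$. For each $l\ge1$,*
$$\min_\pm\big\|\hat f_{l+1}\pm\sqrt n\,\mathbf 1_{\{\bar x_{(l)}\}}\big\|_{L^2(\vartheta_n)}\to0\quad\text{in probability}.$$

For growing $d$, we prove failure above the threshold only for the eigenvalues.

**A result without a threshold.** Normalization removes the effect of small degrees.

**Theorem 7.** *Assume Setting III, let $l\ge2$, and suppose $\eta\le c_l$. With probability at least $1-\mathsf p_n$, some unit eigenfunction $f$ of $\Delta_{\rm nor}$ with eigenvalue $\lambda_l^{\rm nor}$ satisfies*
$$|\hat\lambda_l^{\rm nor}-\lambda_l^{\rm nor}|+\|\hat f_l^{\rm nor}-f\circ Q\|_{L^2(h^2\mathsf d\,\vartheta_n)}\le C_l\eta.$$
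*The constants depend on $\sigma$ only through a lower bound on the gap between $\lambda_l^{\rm nor}$ and the other distinct eigenvalues.*

For fixed $d$, the error tends to zero whenever $nh^m(1+\kappa^2)^{-k/2}/\log n\to\infty$. The matched choice $\sigma=h$ attains the rate $(\log n/n)^{2/(m+4)}$. A constant noise level attains $(\log n/n)^{2/(d+4)}$.

**Truncated and empirical weights.** The results on $\mathcal L$ do not require knowledge of $\mu$.

**Proposition 8.** *Let $\mathcal L'$ be obtained from $\mathcal L$ by one or both of the following changes:*

- *deleting the edges longer than $\varepsilon$, where $\varepsilon\ge C(h\sqrt{\log n}+\sigma\sqrt d)$;*
- *replacing $\mu$ in (2.1) by $\mu_N=N^{-1}\sum_i\delta_{x_i}$.*

*Then Theorem 3(iii), Corollary 4, and Theorems 5 and 6 hold for $\mathcal L'$, with $\mathsf d$ still given by (2.2).*

## 5 Pointwise behavior of the augmentation graph Laplacian

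### 5.1 From augmented data to the manifold

For a near point $y=p+\nu+\zeta$, let $\mathrm{II}_\nu$ be the shape operator at $p$ in the direction $\nu$. Its norm is at most $|\nu|/R\le1/2$. Put $\mathsf j(y)=\det(I-\mathrm{II}_\nu)^{-1/2}=1+O(|\nu|)$. The following lemma is proved in Appendix A.

**Lemma 9.** *Let $y$ be near, $0<r\le1$, $\psi\in C^2(\mathcal M)$ and $f\in C^3(\mathcal M)$.*

*(a) $|\partial_\nu^iK_r(x,y)|\le CG_r(x,p)$ for $i\le2$, and $c\le\int K_r(x,y)\,dV(x)\le C$.*

*(b) $\int K_r(\cdot,y)\psi\,dV=\mathsf j(y)\psi(p)+O(r^2\|\psi\|_{C^2})$.*

*(c) $\int K_r(\cdot,y)\psi\,(f-f(p))\,dV=r^2\big(\tfrac12\psi\Delta f+\langle\nabla\psi,\nabla f\rangle\big)(p)+O_{\psi,f}(r^3+r^2|\nu|)$.*

*(d) $q\ge c$, $\|q\|_{C^2}\le C$ and $|q-\rho|\le C\sigma^2$.*

We say that $F:\mathbb R^d\to\mathbb R$ is *dominated by* $\Phi:\mathcal M\to[0,\infty)$ if it vanishes at far points, depends only on $(p,\nu)$ at near points, and satisfies $|\partial_\nu^iF|\le\Phi(p)$ there for $i\le2$.

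**Lemma 10.** *Let $F$ be dominated by $\Phi$, where $\int\Phi\,dV\le C$. For a single view and any measurable $\theta\ge0$,*
$$\mathbb E[wF]=\int_{\mathcal M}Fq\,dV+O(h^2),\qquad\mathbb E[F]=\int_{\mathcal M}Fq\,dV+O(\sigma^2),\qquad\mathbb E[\theta(w)|F|]\le C\,\mathbb E\theta(W).$$

*Proof.* Let $\mathfrak g_s$ be the density of $\mathcal N(0,s^2I_k)$. In the coordinates $(p,\nu,\zeta)$, a view has density $\mathfrak g_\sigma(\nu+\zeta)\varrho(p,\nu)$, where
$$\varrho(p,\nu)=\det(I-\mathrm{II}_\nu)\int K_\sigma(x,p+\nu)\,d\mu(x).$$
We have $\varrho(p,0)=q(p)$. By Lemma 9(a), $\varrho$ and its first two $\nu$-derivatives are bounded. Under $\mathfrak g_\sigma$, the variable $(1+\kappa^2)^{k/2}e^{-|\nu+\zeta|^2/2h^2}$ has the law of $W$. This proves the third claim.

Next, $w\mathfrak g_\sigma=\mathfrak g_{\sigma'}$ with $\sigma'=\sigma/\sqrt{1+\kappa^2}\le h$. For $s\in\{\sigma',\sigma\}$, integrate $F\varrho\,\mathfrak g_s$ first in $\zeta$, and expand $F\varrho$ at $\nu=0$. The linear term integrates to zero on $\{|\nu|\le R/2\}$. The quadratic remainder and the missing Gaussian mass each contribute $O(s^2\Phi(p))$, because $\nu$ has dimension $d_0-m$. ∎

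Put $\Gamma(x,z)=h^{-m}e^{-|x-z|^2/32h^2}$. For $x,z\in\mathcal M$ and a fixed $f\in C^3(\mathcal M)$, consider the following functions of $y$, all set to zero at far points:
$$F_1=K_h(x,y),\qquad F_2=\frac{K_h(x,y)}{\mathsf j(y)(\rho q)(Q_y)},\qquad F_3=F_2\,\frac{K_h(z,y)}{\Gamma(x,z)},\qquad F_4=F_1\,\frac{f(Q_y)-f(x)}h.$$

**Lemma 11.** *Assume Setting III. With probability at least $1-\mathsf p_n$, we have $\int_{\rm far}w\,d\vartheta_n\le e^{-c/h^2}$ and*
$$\int wF_i\,d\vartheta_n=\int_{\mathcal M}F_i\,q\,dV+O(\eta)\qquad\text{for all }x,z\in\mathcal M,\ i\le4.\tag{5.1}$$
*In Setting I, (5.1) also holds without the factor $w$. For $i=4$ the constant depends on $f$.*

*Proof.* The factor of $w$ coming from the coordinates orthogonal to $\mathbb R^{d_0}$ has mean one and is independent of the rest. Hence
$$\mathbb E[w;{\rm far}]\le(1+h^{-2})^{d_0/2}e^{-R^2/8h^2}.$$
Markov's inequality and $h\le(\log n)^{-2}$ give the first claim.

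By Lemma 9 and (A.1), each $F_i$ is dominated by $CG_h(x,\cdot)$ and is $Ch^{-C}$-Lipschitz in $(x,z)$. Replace $w$ by $w\mathbf 1_{\{w\le\Lambda\}}$. By Lemma 10, this changes the sums with probability at most $Cn\mathbb P(W>\Lambda)$, and changes their means by at most $C\mathbb E[W;W>\Lambda]$.

Group the views by parent. We obtain independent summands bounded by $C\Lambda/(nh^m)$, whose total variance is at most $C\Lambda/(nh^m)$. For any prescribed $C'$, Bernstein's inequality bounds the deviation by $C\sqrt{\Lambda\log n/(nh^m)}$ outside an event of probability $n^{-C'}$. Since $\Lambda,h^{-1}\le n$, a union bound over a net of polynomial size makes this uniform in $(x,z)$. Lemma 10 supplies the means.

Without $w$ the proof is the same, as $\sigma^2\le\kappa_0^2h^2$. ∎

Define
$$\hat q(x)=\int w(y)K_h(x,y)\,d\vartheta_n(y),\qquad b(y)=\int K_h(x,y)\hat q(x)\,d\mu(x).$$
By (2.3), $\mathsf d=h^{-2}wb$. On the event of Lemma 11, Lemma 9(b) gives
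$$\hat q=q+O(\eta),\qquad b(y)=\mathsf j(y)(\rho q)(Q_y)+O(\eta)\quad\text{for near }y.\tag{5.2}$$

Let $\chi_{k,i}^2$ be the squared length of the component of $\xi_i$ orthogonal to the tangent space at $x_{\iota(i)}$. Put $W_i=(1+\kappa^2)^{k/2}e^{-\kappa^2\chi_{k,i}^2/2}$. These are i.i.d. copies of $W$, independent of the natural data.

**Lemma 12.** *Let $\kappa\le\kappa_0$. With probability at least $1-Cn^{-2}$, every view is near and satisfies*
$$|\nu_i|+|Q_{\bar x_i}-x_{\iota(i)}|\le C\sigma\sqrt{\log n},\qquad w(\bar x_i)=W_i\big(1+O((\log n)^{-1/2})\big).$$

*Proof.* With this probability, the $\mathbb R^{d_0}$-components of all the $\xi_i$ have length at most $C\sqrt{\log n}$. This gives the first two claims.

The squared distance to $\mathcal M$ is smooth near $\mathcal M$, and its Hessian on $\mathcal M$ is twice the normal projection. Therefore
$$|\bar x_i-Q_{\bar x_i}|^2=\sigma^2\chi_{k,i}^2+O\big(\sigma^3(\log n)^{3/2}\big).$$
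Divide by $2h^2$ and use $\sigma\le\kappa_0h\le\kappa_0(\log n)^{-2}$. ∎

In Setting I, on the events of both lemmas, it follows that
$$\mathsf d(\bar x_i)=h^{-2}W_i\,\rho(x_{\iota(i)})^2\big(1+O(\eta+(\log n)^{-1/2})\big).\tag{5.3}$$

### 5.2 Proof of Theorem 2

Work on the events of Lemmas 11 and 12. Let $y$ be a view and $p=Q_y$. By (2.3),
$$-\frac{h^2}{w(y)}\mathcal L(f\circ Q)(y)=\int K_h(x,y)\Big[\hat q(x)\big(f(x)-f(p)\big)+h\int wF_4\,d\vartheta_n\Big]d\mu(x).$$
Both $q$ and $\hat q$ equal $\rho+O(\eta)$. By Lemma 9(c) with $\psi=\rho^2$, the first term contributes
$$h^2\big(\tfrac12\rho^2\Delta f+2\rho\langle\nabla\rho,\nabla f\rangle\big)(p)+O_f(h\eta+h^2|\nu|).$$
By (5.1) and Lemma 9(c) with $\psi=\rho$,
$$h\int wF_4\,d\vartheta_n=h^2\big(\tfrac12\rho\Delta f+\langle\nabla\rho,\nabla f\rangle\big)(x)+O_f(h\eta).$$
The function in parentheses is Lipschitz. The second term therefore contributes its value at $p$ times $h^2\rho(p)$, with error $O_f(h\eta+h^2|\nu|)$. The two main terms add up to $-h^2\Delta_{\rm aug}f(p)$, and Lemma 12 bounds $|\nu|$. ∎

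## 6 Spectral consistency of the augmentation graph Laplacian

### 6.1 From the graph to an energy on the manifold

A step of the random walk on the graph goes from a view to a point of $\mathcal M$ and back. The two halves of the step are
$$Tg(y)=\int g\,dP_y,\quad dP_y=\frac{K_h(\cdot,y)\hat q}{b(y)}\,d\mu,\qquad\qquad Su(x)=\frac1{\hat q(x)}\int w(y)K_h(x,y)u(y)\,d\vartheta_n(y).$$
They preserve constants and are mutually adjoint contractions between $L^2(\hat q^2\mu)$ and $L^2(h^2\mathsf d\,\vartheta_n)$. By (2.3),
$$\mathcal L=\mathsf D(I-TS).$$
On $L^2(\mu)$, define $\mathcal A=h^{-2}\hat q^2(I-ST)$. Its quadratic form is
$$\mathcal E(g)=\int\mathsf d(y)\operatorname{Var}_{P_y}(g)\,d\vartheta_n(y).$$

Put $t=h^2$ and $\phi=q\sqrt\rho$. We compare $\mathcal E$ with
$$\mathcal E_t(g)=\frac1{2t}\iint\phi(x)\phi(z)H_t(x,z)\big(g(x)-g(z)\big)^2dV\,dV,\qquad\mathcal E_0(g)=\int\phi^2|\nabla g|^2dV.$$
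Let $A_t=(I-e^{t\Delta})/t$ on $L^2(dV)$, and let $\bar g$ be the average of $g$. Since $c\le\phi\le C$, the spectral theorem gives
$$c\|g-\bar g\|_{L^2}^2\le\langle g,A_tg\rangle\asymp\mathcal E_t(g)\le C\|\nabla g\|_{L^2}^2.\tag{6.1}$$
By (2.4), $G_h\le CH_{Lt}$ for a large constant $L$. Since $1-e^{-Ls}\le L(1-e^{-s})$, we also have
$$\iint G_h(x,z)\big(g(x)-g(z)\big)^2dV\,dV\le Ct\,\mathcal E_t(g).\tag{6.2}$$

**Proposition 13.** *In Setting III, on the event of Lemma 11, $|\mathcal E(g)-\mathcal E_t(g)|\le C\eta\,\mathcal E_t(g)$ for all $g\in L^2(\mu)$.*

*Proof.* The far views contribute at most $Ch^{-m-2}e^{-c/h^2}\|g-\bar g\|_{L^2}^2$, which is at most $C\eta\mathcal E_t(g)$ by (6.1). The near views contribute $\frac1{2t}\iint J(x,z)(g(x)-g(z))^2dV\,dV$, where
$$J(x,z)=(\rho\hat q)(x)(\rho\hat q)(z)\int_{\rm near}\frac{w(y)K_h(x,y)K_h(z,y)}{b(y)}\,d\vartheta_n(y).$$
By (5.2) and (5.1) for $F_3$,
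$$J(x,z)=(\rho q)(x)(\rho q)(z)\int\frac{K_h(x,p)K_h(z,p)}{\rho(p)}\,dV(p)+O\big(\eta\Gamma(x,z)\big).\tag{6.3}$$

Suppose $|x-z|\le R/2$. The midpoint $y=(x+z)/2=p'+\nu'$ is near, $|\nu'|\le C|x-z|^2$, and
$$K_h(x,p)K_h(z,p)=(4\pi t)^{-m/2}e^{-|x-z|^2/4t}\,e^{-|\nu'|^2/t}\,K_{h/\sqrt2}(p,y).$$
Expanding a $C^2$ extension of $\log\rho$ around $y$ gives $\rho(p')=\sqrt{\rho(x)\rho(z)}+O(|x-z|^2)$. By Lemma 9(b), the integral in (6.3) is therefore
$$(4\pi t)^{-m/2}e^{-|x-z|^2/4t}\Big[\big(\rho(x)\rho(z)\big)^{-1/2}+O\big(t+|x-z|^2+|x-z|^4/t\big)\Big].$$
With (2.4), this yields
$$J(x,z)=\phi(x)\phi(z)H_t(x,z)+O\big(\eta G_h(x,z)\big).$$
For $|x-z|>R/2$ the same holds, since both $J$ and $H_t$ are $O(tG_h)$. Now apply (6.2). ∎

For a form $\mathcal F$ and a function $F$ with $\int F\,dV=0$, let $\mathcal F^*(F)=\sup_g\{2\int Fg\,dV-\mathcal F(g)\}$. The next lemma is proved in Appendix B.

**Lemma 14.** *$|\mathcal E_t^*(F)-\mathcal E_0^*(F)|\le Ct\|F\|_{L^2}^2$.*

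Forms that agree up to a factor $1+O(\eta)$ have duals that agree up to such a factor. Moreover, $\mathcal E_t^*(F)\le C\|F\|_{L^2}^2$ by (6.1). Hence
$$|\mathcal E^*(F)-\mathcal E_0^*(F)|\le C\eta\|F\|_{L^2}^2.\tag{6.4}$$

### 6.2 Proof of Theorem 3

We work on the events of Lemmas 11 and 12.

**An exact formula for the inverse.** Let $T^*$ be the adjoint of $T:L^2(\mu)\to L^2(\vartheta_n)$, so that $T^*v=h^{-2}\hat q^2S(v/\mathsf d)$. By Proposition 13 and (6.1), $\mathcal A$ is invertible on functions of $\mu$-mean zero.

Let $v\in L^2(\vartheta_n)$ have mean zero. Then so does $T^*v$, and $g=\mathcal A^+T^*v$ satisfies $(I-ST)g=S(v/\mathsf d)$. Put $u=v/\mathsf d+Tg$. Then $Su=g$, and so $\mathcal Lu=\mathsf d\,(u-Tg)=v$. We have proved the Woodbury-type identity
$$\mathcal L^+=\Pi\mathsf D^{-1}\Pi+\Pi T\mathcal A^+T^*\Pi.\tag{6.5}$$

**Proof of (i).** For $v$ of $\mu$-mean zero, $\langle v,\mathcal A^+v\rangle_\mu=\mathcal E^*(\rho v)$. Since $\phi^2=\rho^3(1+O(h^2))$, (6.4) gives
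$$\|\mathcal A^+-\Delta_{\rm aug}^+\|\le C\eta.$$
By (5.2) and the unweighted form of (5.1) for $F_2$,
$$T^*1(x)=\hat q(x)\int\frac{K_h(x,y)}{b(y)}\,d\vartheta_n(y)=1+O(\eta).$$
Jensen's inequality then gives $\|T\|\le C$. Set $Z=\Pi T(\Delta_{\rm aug}^+)^{1/2}$. The first estimate in (i) follows from (6.5).

Let $g=(\Delta_{\rm aug}^+)^{1/2}v$. This function has $\mu$-mean zero, and $\|g\|_{H^1}\le C\|v\|$. We have
$$\|Zv\|^2=\int g^2\,T^*1\,d\mu-\int\operatorname{Var}_{P_y}(g)\,d\vartheta_n(y)-\Big(\int g\,T^*1\,d\mu\Big)^2.$$
The first term is $(1+O(\eta))\|g\|_{L^2(\mu)}^2$, and the last is $O(\eta^2\|v\|^2)$. By the unweighted form of (5.1) for $F_3$, the middle term is at most $C\iint\Gamma(x,z)(g(x)-g(z))^2dV\,dV$. By (6.1) and (6.2), this is $O(h^2\|v\|^2)$. Thus $\|Z^*Z-\Delta_{\rm aug}^+\|\le C\eta$.

For $f\in C^2(\mathcal M)$ and near $y$, apply (5.2) and Lemma 9(b) with $\psi=\rho q\,(f-f(Q_y))$. This gives
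$$|Tf(y)-f(Q_y)|\le C\eta\|f\|_{C^2}.\tag{6.6}$$
For an eigenfunction, $\sqrt{\lambda_l}Zf=Tf-\int f\,T^*1\,d\mu$, and the integral is $O(\eta)$. This completes (i).

**Proof of (ii).** The operators $ZZ^*$ and $Z^*Z$ have the same nonzero eigenvalues, and $0\le\Pi\mathsf D^{-1}\Pi\le\mathsf d_{\min}^{-1}$. The claim follows from (i) and the min-max principle.

**Proof of (iii).** Let $E$ be the eigenspace of $\lambda_l$. Let $\hat P$ project onto the span of the $\hat f_i$ with $\lambda_i=\lambda_l$, and put $e=\eta+\|1/\mathsf d\|_{L^2(\vartheta_n)}$. If $c_l$ is small, (ii) shows that $\mathcal L^+-\lambda_l^{-1}$ has an inverse of norm at most $C_l$ on the range of $I-\hat P$.

For $f\in E$, let $u_f=\sqrt{\lambda_l}Zf$. By (i), $\|u_f\|_\infty\le C_l\|f\|$ and $\|u_f\|=(1+O_l(\eta))\|f\|$. Since $\Pi u_f=u_f$, (i) also gives
$$\|(\mathcal L^+-\lambda_l^{-1})u_f\|\le C_le\|f\|.\tag{6.7}$$
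Hence $\|u_f-\hat Pu_f\|\le C_le\|f\|$. The map $f\mapsto\hat Pu_f$ is therefore injective, and by equality of dimensions it is onto the range of $\hat P$.

Choose $f$ with $\hat Pu_f=\hat f_l$. Then $\|f\|=1+O_l(e)$, and $f_l=f/\|f\|$ satisfies the eigenvector bound. Applying $\hat P$ in (6.7) gives $|\hat\lambda_l^{-1}-\lambda_l^{-1}|\le C_le$, which implies the eigenvalue bound. ∎

### 6.3 Proof of Corollary 4

Take $\Lambda=(1+\kappa^2)^{k/2}$, so that $\eta\le Ch^2$. By (5.3),
$$1/\mathsf d(\bar x_i)\le Ch^2e^{\kappa_1^2\chi_{k,i}^2/2}.$$
We have $\max_i\chi_{k,i}^2/\log n\to2$ in probability. As $\kappa_1^2<2/(m+4)$, it follows that $\mathsf d_{\min}\to\infty$. Moreover, $\kappa_1^2<1/2$, so $e^{\kappa_1^2\chi_k^2}$ is integrable. By the law of large numbers, $\|1/\mathsf d\|_{L^2(\vartheta_n)}\le Ch^2$ with probability tending to one. Apply Theorem 3(iii). ∎

### 6.4 Proof of Theorem 7

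Work on the event of Lemma 11. We have $\mathcal L_{\rm nor}=h^{-2}(I-TS)$. Let $\mathcal B=h^{-2}(I-ST)$, which is the operator of $\mathcal E$ on $L^2(\hat q^2\mu)$. The two operators have the same eigenvalues below $h^{-2}$. For such an eigenvalue $\lambda$, the map $g\mapsto(1-h^2\lambda)^{-1/2}Tg$ is an isometry between the eigenspaces. In particular, Proposition 13 and (6.1) give
$$\hat\lambda_2^{\rm nor}\ge c.\tag{6.8}$$

The quadratic form of $\mathcal B^+$ at $v$ is $\mathcal E^*(\rho\hat q^2(v-v_0))$, where $v_0$ is the $\hat q^2\mu$-average of $v$. The form of $\Delta_{\rm nor}^+$ is given by the same expression with $\mathcal E_0$ and $q$. Identify $L^2(q^2\mu)$ with $L^2(\hat q^2\mu)$ through multiplication by $q/\hat q=1+O(\eta)$, which is unitary. Then (6.4) gives
$$\|\mathcal B^+-\Delta_{\rm nor}^+\|\le C\eta.$$
The argument for Theorem 3(iii) now shows that the $l$th eigenpair of $\mathcal B$ is within $C_l\eta$ of an eigenpair $(\lambda_l^{\rm nor},f)$.

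It remains to apply the contraction $T$. At near views, (6.6) bounds $Tf-f\circ Q$ by $C_l\eta$. At far views this difference is bounded, and their total $h^2\mathsf d\,\vartheta_n$-mass is at most $Ch^{-m}e^{-c/h^2}$. ∎

## 7 The noise threshold

### 7.1 Proof of Theorem 5

Clearly (b) implies (c).

**(a) implies (b).** We first show that, for large $n$,
$$\mathbb P(W\le sh^2\Theta_n)\le s^{4/3}/n,\qquad0<s\le1.\tag{7.1}$$
For large $n$ we have $\Theta_n\ge1$ and $h\ge n^{-1/3}$. Since $\log(1+\kappa^2)\le\kappa^2$, (3.3) gives
$$\kappa^2(z_n-k)\le4\log(1/h)\le\tfrac43\log n.\tag{7.2}$$
Let $I(x)=-\log\mathbb P(\chi_k^2>x)$. Then $I(z_n)=\log n$, and $I(k)\le C$ uniformly in $k$.

For $k\ge2$, the chi-square law is log-concave, so $I$ is convex. With (7.2), for $u\ge0$ and large $n$,
$$I(z_n+u)-\log n\ge u\,\frac{\log n-C}{z_n-k}\ge\tfrac23\kappa^2u.$$
For $k=1$, the form of the density gives $I(z_n+u)-\log n\ge u/2$. In this case $z_n\sim2\log n$, so (7.2) gives $\kappa^2\le3/4$, and the same bound follows. Taking $s=e^{-\kappa^2u/2}$ proves (7.1).

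Next we bound the upper tail of $W$ by its lower tail. For $u\ge0$,
$$\mathbb P(\chi_k^2\le k-2-u)\le\mathbb P(\chi_k^2\ge k-2+u).$$
For $k\le2$ the left side vanishes. For $k\ge3$ the densities satisfy the corresponding inequality, because $\log\frac{1+x}{1-x}\ge2x$ on $[0,1)$. Since $\log W\le\kappa^2+\frac{\kappa^2}2(k-2-\chi_k^2)$, we obtain
$$\mathbb P(W\ge x)\le\mathbb P\big(W\le e^{2\kappa^2}/x\big),\qquad x\ge e^{\kappa^2}.$$

Choose $\Lambda=e^{2\kappa_0^2}h^{-2}$. By (7.1),
$$\mathbb P(W\ge x)\le n^{-1}\big(\Lambda/(x\Theta_n)\big)^{4/3},\qquad x\ge\Lambda.$$
Hence $n\mathbb P(W>\Lambda)\to0$ and $\mathbb E[W;W>\Lambda]\le4\Lambda/n\to0$. As $nh^{m+2}/\log n\to\infty$, both $\eta$ and $\mathsf p_n$ tend to zero.

Finally, (7.1) shows that $\min_iW_i\ge h^2\Theta_n^{1/2}$ with probability at least $1-\Theta_n^{-2/3}$. By (5.3), $\mathsf d_{\min}\to\infty$ in probability. Theorem 3(iii) gives (b).

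**(c) implies (a).** Suppose $\Theta_n\le L$ along a subsequence. We cannot assume that $\eta$ is small, so we use first moments. By (2.3) and Lemma 9(a), near points satisfy
$$\Omega(y,y')\le Cw(y)w(y')\big(G_h(Q_y,Q_{y'})+1\big).\tag{7.3}$$

Let $\mathcal I=\{i:W_i\le h^2\Theta_n\}$. Each index belongs to $\mathcal I$ independently with probability $1/n$. Fix $l$ and a set $U$ of $2l$ indices. For $i\in U$, put
$$X_i=\frac1n\sum_{j\notin U}\mathbf 1_{\{\bar x_i,\bar x_j\text{ near}\}}\,w(\bar x_j)\big(G_h(Q_{\bar x_i},Q_{\bar x_j})+1\big).$$
Conditioning on $U\subset\mathcal I$ does not change the law of any $\bar x_j$ with $j\notin U$. It also preserves independence between views with different parents.

By Lemma 10, each term of the sum with $\iota(j)\ne\iota(i)$ has conditional mean at most $C$. There are at most $C_0$ other terms, each with mean at most $Ch^{-m}\le Cn$. Thus $\mathbb E[X_i\mid U\subset\mathcal I]\le C_1$, where $C_1$ does not depend on $l$.

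We have $\mathbb P(\mathcal I=U\mid U\subset\mathcal I)\ge1/e$, so Markov's inequality gives
$$\mathbb P\Big(\mathcal I=U,\ \sum_{i\in U}X_i\le12C_1l\Big)\ge\Big(\frac1e-\frac16\Big)n^{-2l}.$$
These events are disjoint for different $U$. Their union, intersected with the event of Lemma 12, has probability at least $c_l>0$ for large $n$.

On that event, at least $l$ indices $i\in U$ have $X_i\le12C_1$. For these indices, (7.3) gives
$$\mathsf d(\bar x_i)\le CL\big(12C_1+ClLh^{2-m}/n\big)\le C_2L$$
for large $n$, with $C_2$ independent of $l$. Every graph Laplacian is at most twice its degree matrix. Testing with vectors supported on these $l$ views therefore gives $\hat\lambda_l\le2C_2L$. This contradicts (c) once $\lambda_l>2C_2L$. ∎

### 7.2 Proof of Theorem 6

Take $\Lambda=(1+\kappa^2)^{k/2}$, so that $\eta$ and $\mathsf p_n$ tend to zero. For fixed $k$, we have $n\mathbb P(\chi_k^2>z_n+u)\to e^{-u/2}$ locally uniformly in $u\in\mathbb R$. Hence $n\mathbb P(W\le sh^2\Theta_n)\to s^\alpha$ locally uniformly in $s>0$.

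Given the natural data, the variables $\rho(x_{\iota(i)})^2W_i/(h^2\Theta_n)$ are independent. Each lies in $(0,s]$ with probability $O(1/n)$, and the expected number that do so is
$$\frac{s^\alpha}n\sum_i\rho(x_{\iota(i)})^{-2\alpha}+o(1)\longrightarrow s^\alpha\int\rho^{1-2\alpha}dV\quad\text{in probability}.$$
Write $\mathsf d_{(i)}=\mathsf d(\bar x_{(i)})$. The Poisson limit theorem and (5.3) yield
$$\big(\mathsf d_{(i)}/\Theta_n\big)_{i\ge1}\longrightarrow(Y_i)_{i\ge1}\tag{7.4}$$
in finite-dimensional distributions. Part (a) now follows from Theorem 3(iii).

For the other parts, fix $r$ and an orthonormal eigenbasis $(f_l)$ of $\Delta_{\rm aug}$. Put
$$e_i=\Pi\big(\sqrt n\,\mathbf 1_{\{\bar x_{(i)}\}}\big),\qquad u_l=\sqrt{\lambda_l}Zf_l.$$
By Theorem 3(i),
$$\Big\|\mathcal L^+-\sum_{i=1}^r\frac{e_i\otimes e_i}{\mathsf d_{(i)}}-\sum_{l=2}^r\frac{u_l\otimes u_l}{\lambda_l}\Big\|\le\frac1{\mathsf d_{(r+1)}}+\frac1{\lambda_{r+1}}+C\eta.\tag{7.5}$$
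Since $\|u_l\|_\infty\le C_l$, we have $\langle e_i,u_l\rangle=O_l(n^{-1/2})$. The Gram matrix of $e_1,\dots,e_r,u_2,\dots,u_r$ thus tends to the identity.

In case (b), the nonzero eigenvalues of the finite-rank operator in (7.5) converge jointly in law to the numbers $(\Theta Y_i)^{-1}$ for $i\le r$ and $\lambda_l^{-1}$ for $2\le l\le r$. The right side of (7.5) tends to zero in probability when first $n\to\infty$ and then $r\to\infty$. The min-max principle proves (b).

In case (c), multiply (7.5) by $\Theta_n$. In the same iterated limit,
$$\Big\|\Theta_n\mathcal L^+-\sum_{i=1}^r\frac{\Theta_n}{\mathsf d_{(i)}}\,e_i\otimes e_i\Big\|\to0\quad\text{in probability}.$$
With (7.4), this gives the eigenvalue limits. The $Y_i$ are almost surely distinct, so the Davis–Kahan theorem gives $\min_\pm\|\hat f_{l+1}\pm e_l\|\to0$ in probability. Finally, $e_l$ differs from $\sqrt n\,\mathbf 1_{\{\bar x_{(l)}\}}$ by the constant $n^{-1/2}$. ∎

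## Appendix A Proof of Lemma 9

By Federer (1959, Theorem 4.18), the component of $x-p$ normal to $\mathcal M$ at $p$ has length at most $|x-p|^2/(2R)$. Therefore
$$|y-x|^2-|y-p|^2=|x-p|^2-2\langle\nu,x-p\rangle\in\big[\tfrac12|x-p|^2,\tfrac32|x-p|^2\big].\tag{A.1}$$
Each $\nu$-derivative of $K_r$ produces a factor $O(|x-p|^2/r^2)$. This proves (a).

Points outside a fixed small geodesic ball around $p$ contribute $O(e^{-c/r^2})$ to the integrals. Inside the ball, write $x=\exp_p(ru)$. The volume element is $r^m(1+O(r^2|u|^2))\,du$, and the exponent of $K_r$ is
$$-\tfrac12\langle(I-\mathrm{II}_\nu)u,u\rangle+rP(u)+O(r^2|u|^4).$$
Here $P$ is a homogeneous cubic with coefficients $O(|\nu|)$. Both the full exponent and its quadratic part are at most $-c|u|^2$. Hence
$$K_r\,dV=\Big[(2\pi)^{-m/2}e^{-\langle(I-\mathrm{II}_\nu)u,u\rangle/2}\big(1+rP(u)\big)+O\big(r^2e^{-c|u|^2}\big)\Big]du.$$

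For (b), expand $\psi$ to first order. The terms of order $r$ are odd and integrate to zero.

For (c), use
$$\psi\,(f-f(p))=r\psi(p)\,df(u)+r^2\big[d\psi(u)\,df(u)+\tfrac12\psi(p)\nabla^2f(u,u)\big]+O_{\psi,f}(r^3|u|^3).$$
The term of order $r$ again integrates to zero. The cubic $P$ contributes $O(r^2|\nu|)$, and so does replacing $I-\mathrm{II}_\nu$ by $I$.

In (d), the lower bound follows from (a), and the bound on $q-\rho$ follows from (b). For the derivatives, make the same substitution with $r=\sigma$ and $\nu=0$, using a smooth cutoff and a local orthonormal frame. The first two derivatives in $p$ of $|\exp_p(\sigma u)-p|^2/\sigma^2$ are $O(|u|^2)$. Those of $\rho(\exp_p(\sigma u))$ and of the Jacobian are bounded. The part removed by the cutoff has derivatives of size $O(\sigma^{-C}e^{-c/\sigma^2})$. Differentiating under the integral gives $\|q\|_{C^2}\le C$. ∎

## Appendix B Proof of Lemma 14

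All inner products here are in $L^2(dV)$. Let $A_0=-\Delta$. For $s\in\{0,t\}$, the operator of $\mathcal E_s$ is
$$B_sg=\phi\,[A_s(\phi g)-gA_s\phi].$$
Put $g=B_0^+F$ and $r=(B_0-B_t)g$. Elliptic regularity gives $\|g\|_{H^2}\le C\|F\|_{L^2}$. Since $F=B_tg+r$ and $r$ has mean zero,
$$\mathcal E_t^*(F)-\mathcal E_0^*(F)=\langle g,r\rangle+\langle r,B_t^+r\rangle.\tag{B.1}$$

We use the identities
$$A_t=\frac1t\int_0^te^{s\Delta}A_0\,ds,\qquad A_0-A_t=\frac1t\int_0^t(t-s)A_0e^{s\Delta}A_0\,ds.$$
The heat semigroup is a contraction on $L^2$ and on $L^\infty$, and $\|\phi\|_{C^2}\le C$. The first identity therefore gives $\|r\|_{L^2}\le C\|g\|_{H^2}$. For smooth $v$, the second gives
$$|\langle r,v\rangle|\le t\|\Delta(\phi g)\|_{L^2}\|\Delta(\phi v)\|_{L^2}+t\|\Delta\phi\|_{L^\infty}\|\Delta(\phi gv)\|_{L^1}\le Ct\|g\|_{H^2}\|v\|_{H^2}.$$
Thus $\|r\|_{H^{-2}}\le Ct\|g\|_{H^2}$, which bounds the first term of (B.1). By interpolation, $\|r\|_{H^{-1}}^2\le Ct\|g\|_{H^2}^2$.

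Finally, $B_t\ge cA_t$ by (6.1), and $t/(1-e^{-t\lambda})\le\lambda^{-1}+t$ for $\lambda>0$. Hence
$$\langle r,B_t^+r\rangle\le C\big(\|r\|_{H^{-1}}^2+t\|r\|_{L^2}^2\big)\le Ct\|g\|_{H^2}^2.$$
This bounds the second term of (B.1). ∎

## Appendix C Proof of Proposition 8

Let $\Omega'$ be the modified weight, and put $\delta=\sqrt{\log n/(nh^m)}$. With probability at least $1-Cn^{-2}$, the event of Lemma 12 holds, all $|\xi_i|\le\sqrt d+C\sqrt{\log n}$, and
$$\int K_{h/\sqrt2}(x,y)\,d\mu_N(x)=(1+O(\delta))\int K_{h/\sqrt2}(x,y)\,d\mu(x)\quad\text{for all near }y.\tag{C.1}$$
The last claim follows from Lemma 9(a), Bernstein's inequality and a net in $(p,\nu)$, as in Lemma 11.

Let $y,y'$ be views, and let $C_3$ be a large constant. If $|Q_y-Q_{y'}|\ge C_3h\sqrt{\log n}$, then (2.3) and (A.1) bound both $\Omega$ and $\Omega'$ by $h^4w(y)w(y')$. Otherwise, the edge is shorter than $\varepsilon$ and its midpoint is near, so (2.1) and (C.1) give $\Omega'=(1+O(\delta))\Omega$. In both cases,
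$$|\Omega'-\Omega|(y,y')\le C\delta\,\Omega(y,y')+h^4w(y)w(y').\tag{C.2}$$
In particular, (7.3) holds for $\Omega'$. The necessity argument of Section 7.1 therefore applies to $\mathcal L'$ and its own degrees.

Now assume Setting I and the event of Lemma 11. By (5.2), $w\asymp h^2\mathsf d$, and $\int h^2\mathsf d\,d\vartheta_n=\int\hat q^2d\mu\le C$. Hence (6.8) gives
$$\iint w(y)w(y')\big(u(y)-u(y')\big)^2d\vartheta_n\,d\vartheta_n\le C\min_{a\in\mathbb R}\int(u-a)^2h^2\mathsf d\,d\vartheta_n\le C\langle u,\mathcal Lu\rangle.$$
With (C.2), this shows that $(1-C\eta)\mathcal L\le\mathcal L'\le(1+C\eta)\mathcal L$. Consequently,
$$\|(\mathcal L')^+-\mathcal L^+\|\le C\eta\|\mathcal L^+\|\le C\eta\big(1+\mathsf d_{\min}^{-1}\big).$$
This extra error is $O(\eta)$ under the hypothesis of Theorem 3(iii). It tends to zero in probability in Theorem 6(b), and does so after multiplication by $\Theta_n$ in Theorem 6(c). The proofs in Sections 6 and 7 then apply unchanged. ∎
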